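# The Worst-Case Cut-Set Gap of Imperfect Empirical Coordination in Cascade Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical coordination within total variation $\Delta$ of a desired distribution over a cascade of $m$ links, for an i.i.d. source and finite alphabets. For $\Delta=0$, the cut-set bound is tight. For $\Delta>0$, different links may favor different approximations of the desired distribution, and we determine the worst-case cost of this conflict. The cut-set rates for tolerance $\Delta$ are simultaneously achievable at tolerance $(2m-1)\Delta$. Their sum is an achievable sum rate at tolerance $(2H_m-1)\Delta$, where $H_m=1+\frac12+\dots+\frac1m$. Both factors are optimal as $\Delta\to0$, even for binary alphabets. With one extra bit per link, the optimal factors over all finite alphabets become $m$ and $H_m$. If the tolerance is multiplied by a fixed $\lambda\ge1$, the worst-case ratio of the required sum rate to the cut-set sum rate has order $m^{1/\lfloor(\lambda+1)/2\rfloor}$.

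## I. Introduction

The simplest way to assign rates in a network is to treat one link at a time. Each link is given the rate that it would need if all other links were unlimited. We ask how well this rule works when the nodes of a cascade must coordinate their actions up to a prescribed tolerance.

Cuff *et al.* [1] developed the theory of empirical coordination, in which the joint type of the actions must approach a desired distribution. For the cascade, they showed that the layered scheme of Yamamoto [2] meets the cut-set bound, so the rule above is exact. Kramer and Savari [3] allowed a nonzero distance between the joint type and the desired distribution. Mylonakis *et al.* [4] studied this *imperfect* coordination in networks. They proved that its rate region is the union of the perfect coordination regions over a total variation ball. More recently, Massicot *et al.* [5] obtained second-order asymptotics for two nodes.

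The results of [4] raise a question. The two-node rate is a minimum over the ball [4, Lemma 2], but in the cascade one point of the ball must serve every link [4, Lemma 4]. *How much larger must the ball be to contain a point that is as good for each link as that link's own optimizer?*

The closest result that we know concerns simultaneous smoothing. Drescher and Fawzi [8, Theorem V.2] showed that the min-entropies of $K$ marginals of a classical distribution can be smoothed together at $K$ times the radius, and that this factor is optimal. Related results for the max-relative entropy appear in [9], [10]. The argument of [8] deletes probability mass and applies a union bound. Here the distribution must stay normalized, the source marginal is fixed, and deleting mass can increase mutual information. Cut-set gaps have also been studied for Gaussian function computation with several sources (see, e.g., [6], [7]). Our question is close in spirit to the bounds on rate loss in successive refinement [12].

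In this paper, we answer the question for cascades of any length and any positive prices on the links. Link by link, the optimal factor is $2m-1$, so the union-bound factor $m$ fails. For the sum rate it is $2H_m-1$, which is only logarithmic in $m$. We also determine what can be gained from additive or multiplicative increases in rate, the latter up to a factor independent of $m$. The main tool is a maximum principle for the information densities along the cascade.

## II. Definitions

In this section, we describe the network and the quantities that we compare. All alphabets are finite, logarithms are natural, and $h$ is the binary entropy function.

Node $0$ observes $X^n$, which is i.i.d. according to a pmf $p_0$ of full support. For $j=1,\dots,m$, link $j$ connects node $j-1$ to node $j$, and node $j$ produces the action $Y_j$. We write $Y_{\ge j}=(Y_j,\dots,Y_m)$ and $Y=Y_{\ge1}$.

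Let $\mathcal Q$ be the set of pmfs of $(X,Y)$ whose $X$-marginal is $p_0$, and let $p\in\mathcal Q$ be the desired distribution. For $q\in\mathcal Q$, put
$$I_j(q)\triangleq I_q(X;Y_{\ge j}).$$
This function is continuous and convex on $\mathcal Q$, and it is nonincreasing in $j$.

**Definition 1 ($\Delta$-neighborhood).** For $\Delta\ge0$,
$$N_\Delta\triangleq\{q\in\mathcal Q:\|q-p\|\le\Delta\},\qquad \|q-p\|\triangleq\tfrac12\sum_{x,y}|q(x,y)-p(x,y)|.$$

**Definition 2 (Coordination code [1]).** In a code of length $n$ and rates $R=(R_1,\dots,R_m)$, link $j$ carries a message $M_j$ with at most $e^{nR_j}$ values. The message $M_1$ is a function of $X^n$. The actions $Y_j^n$ and, for $j<m$, the message $M_{j+1}$ are functions of $M_j$.

**Definition 3 (Rate region [4]).** A pair $(R,\Delta)$ is achievable if, for all large $n$, some code of rates $R$ has $\mathbb E\|P_{X^n,Y^n}-p\|\le\Delta$, where $P_{X^n,Y^n}$ is the joint type. The region $\mathcal R(\Delta)$ consists of all $R$ such that $(R,\Delta)$ lies in the closure of the achievable pairs.

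This region is
$$\mathcal R(\Delta)=\bigcup_{q\in N_\Delta}\{R:\ R_j\ge I_j(q),\ j=1,\dots,m\}.\tag{1}$$
For $m=2$, this is [4, Lemma 4]. The routine extension to $m$ links is Lemma 4 in the Appendix.

**Definition 4 (Cut-set rates).** The cut-set rate of link $j$ is
$$r_j(\Delta)\triangleq\min_{q\in N_\Delta}I_j(q).$$

By (1), this is the least rate of link $j$ when the other links are unlimited. It is also the two-node rate for the desired distribution $p(x,y_{\ge j})$. Indeed, any approximation of that marginal can be extended by $p(y_1,\dots,y_{j-1}|x,y_{\ge j})$ without changing the distance.

**Definition 5 (Cost).** For prices $c_1,\dots,c_m>0$, let $C_j\triangleq c_1+\dots+c_j$ and
$$f(q)\triangleq\sum_jc_jI_j(q),\qquad F_c(\Delta)\triangleq\min_{q\in N_\Delta}f(q)=\min_{R\in\mathcal R(\Delta)}\sum_jc_jR_j.$$
For unit prices, we write $F(\Delta)$, the minimum sum rate. The cut-set bound states that $F_c(\Delta)\ge\sum_jc_jr_j(\Delta)$.

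**Definition 6 (Information densities and oscillation).** For $q\in\mathcal Q$ of full support, let
$$\imath_j(x,y)\triangleq\log\frac{q(x|y_{\ge j})}{p_0(x)},\qquad S\triangleq\sum_jc_j\imath_j.$$
The oscillation of a function $\phi$ is
$$\operatorname{osc}\phi\triangleq\max_{x,y,y'}\big(\phi(x,y)-\phi(x,y')\big).$$

## III. Main Results

In this section, we give three ways of turning the cut-set bound into an achievability result. The first increases only the tolerance. The second also adds a constant to each rate, and the third multiplies the sum rate.

The first achievability part rests on the following idea. At the cheapest distribution for the whole network, the oscillation of $S$ is at most the Lagrange multiplier of the fidelity constraint. Since the links see nested sets of actions, this single bound controls each $\imath_j$ separately. In turn, this limits what any link could save by using its own optimizer. The converse part gives one family of binary actions for which all these estimates are nearly tight.

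**Theorem 1.** *Fix positive prices and let*
$$\kappa_j\triangleq c_j\Big(\frac2{C_j}-\frac1{C_m}\Big).$$
*For every desired distribution and all $\Delta_1,\dots,\Delta_m\ge0$,*
$$F_c\Big(\sum_j\kappa_j\Delta_j\Big)\le\sum_jc_jr_j(\Delta_j).\tag{2}$$
*Conversely, let $p_0$ have at least two letters, let $\delta_1,\dots,\delta_m\ge0$, and let $0\le\delta<\sum_j\kappa_j\delta_j$. Then some desired distribution with full support and binary actions satisfies*
$$F_c(s\delta)>\sum_jc_jr_j(s\delta_j)\quad\text{for all sufficiently small }s>0.$$

*Proof.* **Achievability.** For $t>0$, define
$$G(t)\triangleq\min_{q\in\mathcal Q}\big\{f(q)+t\|q-p\|\big\}.$$
The function $f(q)+t(\|q-p\|-\Delta)$ is continuous and convex on the compact convex set $\mathcal Q$, and it is affine in $t$. Thus, the minimax theorem [13] gives
$$F_c(\Delta)=\sup_{t>0}\{G(t)-t\Delta\}.\tag{3}$$

Assume first that $p$ has full support, and let $q^*$ attain $G(t)$. By Lemma 6 in the Appendix, $q^*$ has full support and its information densities satisfy
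$$\operatorname{osc}S\le t,\qquad \mathbb E_pS=G(t).\tag{4}$$
Define
$$S_j\triangleq C_j\imath_j+\sum_{l>j}c_l\imath_l,\qquad \imath_{m+1}\triangleq0,\qquad S_{m+1}\triangleq0.$$
Then $S_1=S$, the function $S_j$ depends only on $(x,y_{\ge j})$, and
$$S_j-S_{j+1}=C_j(\imath_j-\imath_{j+1}),\qquad j=1,\dots,m.\tag{5}$$

Fix $x$ and $y_{\ge j+1}$. By the law of total probability,
$$e^{\imath_{j+1}}=\sum_{y_j}q^*(y_j|y_{\ge j+1})\,e^{\imath_j}.$$
Hence, one choice of $y_j$ gives $\imath_j\le\imath_{j+1}$, and one gives $\imath_j\ge\imath_{j+1}$. By (5), every value of $S_{j+1}(x,\cdot)$ lies between two values of $S_j(x,\cdot)$.

By induction, all values of $S_1(x,\cdot),\dots,S_{m+1}(x,\cdot)$ lie in $[\min_yS(x,y),\max_yS(x,y)]$. This interval has length at most $t$ and contains $S_{m+1}=0$. We obtain the maximum principle
$$\operatorname{osc}S_j\le t\quad\text{and}\quad S_j\le t,\qquad j=1,\dots,m.\tag{6}$$

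Dividing (5) by $C_j$ and summing gives
$$\imath_j=\sum_{l\ge j}\frac{S_l-S_{l+1}}{C_l}=\frac{S_j}{C_j}-\sum_{l=j+1}^m\Big(\frac1{C_{l-1}}-\frac1{C_l}\Big)S_l.\tag{7}$$
The absolute values of the coefficients on the right sum to $2/C_j-1/C_m$. Therefore, $c_j\operatorname{osc}\imath_j\le t\kappa_j$.

Now take any $q_1,\dots,q_m\in\mathcal Q$. Since $\sum_xp_0(x)e^{\imath_j}=1$, Lemma 5 and (4) give
$$G(t)=\sum_jc_j\mathbb E_p\imath_j\le\sum_jc_jI_j(q_j)+t\sum_j\kappa_j\|q_j-p\|.\tag{8}$$
The first and last expressions are Lipschitz in $p$. The inequality between them therefore holds for every $p\in\mathcal Q$, with or without full support. Choosing $q_j$ to attain $r_j(\Delta_j)$ and applying (3) proves (2).

**Converse.** Let $p$ have full support, and let $\imath_j$ and $S$ now be formed from $p$. By Lemma 5, every $q\in N_\Delta$ satisfies
$$f(q)\ge\mathbb E_qS\ge f(p)-\Delta\operatorname{osc}S.$$
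On the other hand, the gradient of $I_j$ along $\mathcal Q$ at $p$ is $\imath_j$. Moving mass $\Delta$ from $(x,y)$ to $(x,y')$, for a triple that attains $\operatorname{osc}\imath_j$, shows that
$$r_j(\Delta)\le I_j(p)-\Delta\operatorname{osc}\imath_j+O(\Delta^2).$$
It is thus enough to find $p$ such that
$$\sum_jc_j\delta_j\operatorname{osc}\imath_j>\delta\operatorname{osc}S.\tag{9}$$

Fix $\theta\in(0,1)$. Let $\nu$ be the law of the Markov chain on $\{-1,1\}$ in which $Y_m$ is uniform and $Y_j=Y_{j+1}$ with probability $(1+\theta)/2$. Put
$$\sigma_j=\theta^jy_j,\qquad\sigma_{m+1}=0,\qquad u_j=\sum_{l\ge j}\frac{\sigma_l-\sigma_{l+1}}{C_l}.$$
Since $\mathbb E_\nu[\sigma_l|Y_{\ge l+1}]=\sigma_{l+1}$, we have $\mathbb E_\nu[u_1|Y_{\ge j}]=u_j$ and $\mathbb E_\nu u_1=0$.

Choose a function $g$ with $\mathbb E_{p_0}g(X)=0$ and $\max|g|=1$. For small $\epsilon>0$, set
$$p(x,y)=p_0(x)\nu(y)\big(1+\epsilon g(x)u_1(y)\big).$$
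This pmf has full support and marginals $p_0$ and $\nu$. Its information densities are
$$\imath_j=\log(1+\epsilon gu_j)=\epsilon gu_j+O(\epsilon^2).$$

The sum $\sum_jc_ju_j$ telescopes to $\sigma_1$, so $\operatorname{osc}S=2\epsilon\theta+O(\epsilon^2)$. Next, expand $u_j$ as in (7). Every sign pattern of $y$ is allowed and $|\sigma_l|\ge\theta^m$, so
$$c_j\operatorname{osc}\imath_j\ge2\epsilon\theta^m\kappa_j-O(\epsilon^2).$$
Taking $\theta$ close to $1$ and then $\epsilon$ small gives (9). ∎

**Corollary 1.** *For every desired distribution and all $\Delta,\Delta_1,\dots,\Delta_m\ge0$,*
$$F\big((2H_m-1)\Delta\big)\le\sum_jr_j(\Delta)\le F(\Delta),\tag{10}$$
$$\big(r_1(\Delta_1),\dots,r_m(\Delta_m)\big)\in\mathcal R\big(2\Delta_1+\dots+2\Delta_{m-1}+\Delta_m\big).\tag{11}$$
*In particular, the cut-set rates for tolerance $\Delta$ lie in $\mathcal R((2m-1)\Delta)$. Neither $2H_m-1$ nor $2m-1$ can be replaced by a smaller constant, even when all alphabets are binary.*

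*Proof.* For unit prices, $\sum_j\kappa_j=2H_m-1$. Theorem 1 then gives (10) and its optimality.

Let $r$ be the vector and $D$ the tolerance in (11). The set $\mathcal R(D)$ is closed, convex, and preserved by increasing any coordinate. If $r\notin\mathcal R(D)$, a separating hyperplane gives $c\ge0$ with
$$\sum_jc_jr_j(\Delta_j)<\min_{q\in N_D}\sum_jc_jI_j(q).$$
By continuity, we may take all $c_j>0$. This contradicts (2), because $\kappa_j\le2$ for every $j$ and $\kappa_m\le1$.

Finally, take $c_j=L^j$ and let $L\to\infty$. Then $\kappa_j\to2$ for $j<m$ and $\kappa_m\to1$. The converse part of Theorem 1 now excludes every factor below $2m-1$. ∎

**Remark 1.** Replacing each action $Y_j$ by $Y_{\ge j}$ does not change (1). One inclusion follows by making the same replacement in $q$. The other follows by keeping the first coordinate of each new action and applying data processing. Hence, the constants remain optimal for desired distributions that form a Markov chain $X-Y_1-\dots-Y_m$.

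The coefficient $2$ in $\kappa_j$ comes from cancellation between the information densities in $S$. We can remove it by clipping these densities, at a cost of at most one bit per link. Clipping likelihood ratios is a standard device for smoothing a single divergence (see, e.g., [11]). Here, the maximum principle supplies a different clipping level for each link.

**Theorem 2.** *Fix positive prices and $\Delta_1,\dots,\Delta_m\ge0$ such that $\Delta\triangleq\sum_jc_j\Delta_j/C_j\le1$. For every desired distribution,*
$$F_c(\Delta)\le\sum_jc_j\big(r_j(\Delta_j)+h(\Delta)\big).\tag{12}$$
*Conversely, suppose that $\sum_j\Delta_j\le1$. For every $0\le\Delta'<\Delta$ and every $B<\infty$, some source and desired distribution satisfy*
$$F_c(\Delta')>\sum_jc_j\big(r_j(\Delta_j)+B\big).$$

*Proof.* **Achievability.** The cases $\Delta=0$ and $\Delta=1$ are immediate. Otherwise, fix $t>0$ and put
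$$a=\log\frac{1-\Delta}{\Delta},\qquad\tau=t+aC_m.$$
By (3), it suffices to bound $G(t)-t\Delta$ by the right side of (12).

Suppose that $\tau<0$. Choosing $Y$ independent of $X$ gives $G(t)\le t$, and so
$$G(t)-t\Delta\le-aC_m(1-\Delta)\le C_mh(\Delta).$$

Suppose now that $\tau\ge0$ and that $p$ has full support. With the information densities of $q^*$, define
$$\phi_j=\min\{\max(\imath_j+a,0),\ \tau/C_j\},\qquad A_j=\sum_{l=j}^mc_l(\imath_l+a).$$
We show by downward induction, starting from $A_{m+1}=0$, that
$$A_j\le\sum_{l\ge j}c_l\phi_l.\tag{13}$$
If $\imath_j+a\le\tau/C_j$, then $\imath_j+a\le\phi_j$ and the induction step follows. Otherwise, $\phi_j=\tau/C_j$. By (6),
$$A_{j+1}+C_j(\imath_j+a)=S_j+aC_m\le\tau.$$
This forces $A_{j+1}<0$ and gives
$$A_j\le\Big(1-\frac{c_j}{C_j}\Big)A_{j+1}+\frac{c_j\tau}{C_j}\le c_j\phi_j.$$
Since all $\phi_l$ are nonnegative, (13) follows in this case too.

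We have $\operatorname{osc}\phi_j\le\tau/C_j$ and $\sum_xp_0(x)e^{\phi_j}\le1+e^a$. Also, $\mathbb E_pA_1=G(t)+aC_m$ by (4). Thus, (13) and Lemma 5 give, for all $q_1,\dots,q_m\in\mathcal Q$,
$$G(t)+aC_m\le\sum_jc_j\Big(I_j(q_j)+\log(1+e^a)+\frac{\tau}{C_j}\|q_j-p\|\Big).$$
As before, this extends to all $p$ by continuity. Choosing $q_j$ to attain $r_j(\Delta_j)$, we get
$$G(t)-t\Delta\le\sum_jc_jr_j(\Delta_j)+C_m\big(\log(1+e^a)-a(1-\Delta)\big).$$
The last bracket equals $h(\Delta)$.

**Converse.** For large $N$, let $n_l=\lceil N/C_l\rceil$, and let $X$ be a uniform string of $n_1$ bits. Let $T\in\{0,\dots,m\}$ be independent of $X$, with $\Pr\{T=l\}=\Delta_l$ for $l\ge1$. Node $l$ outputs a string $U_l$ of $n_l$ bits. This string is the prefix of $X$ if $T=l$, and is zero otherwise. Node $m$ also outputs $T$.

Replacing $U_j$ by zero changes the distribution by at most $\Delta_j$. Hence, $r_j(\Delta_j)\le\sum_{l>j}\Delta_ln_l\log2$, and
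$$\sum_jc_jr_j(\Delta_j)\le\sum_l\Delta_ln_l(C_l-c_l)\log2=N\Big(\sum_l\Delta_l-\Delta\Big)\log2+O(1).$$

Let $E_l$ be the event that $T=l$ and $U_l$ is the prefix of $X$. These events are disjoint and $p(E_l)=\Delta_l$. The function $\phi_j=\sum_{l\ge j}n_l\mathbf 1_{E_l}\log2$ depends only on $(x,y_{\ge j})$ and satisfies $\sum_xp_0(x)e^{\phi_j}\le2$. By Lemma 5, every $q\in N_{\Delta'}$ has
$$\frac{f(q)}{\log2}\ge\sum_lC_ln_l\,q(E_l)-C_m\ge N\Big(\sum_l\Delta_l-\Delta'\Big)-C_m.$$
Therefore, $F_c(\Delta')-\sum_jc_jr_j(\Delta_j)\ge N(\Delta-\Delta')\log2-O(1)$, which tends to infinity. ∎

**Remark 2.** Since $h\le\log2$, one extra bit per link reduces the sum-rate factor to $H_m$. The argument of Corollary 1 shows that it reduces the link-by-link factor to $m$, which is the analogue of the union bound in [8]. For each cut-set tolerance in $(0,1/m]$, no additive constant independent of the alphabets gives smaller factors. The converse of Theorem 1, in contrast, uses vanishing tolerances. Without extra rate, we do not determine the optimal factors at a fixed positive tolerance.

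We now keep the tolerance factor fixed as the cascade grows. For $\lambda\ge1$, let $\rho_m(\lambda)$ be the least $\rho$ such that
$$F(\lambda\Delta)\le\rho\sum_jr_j(\Delta)$$
for all sources, desired distributions and $\Delta\ge0$. The next theorem shows that $\rho_m(\lambda)$ grows as a power of $m$, and that the exponent drops exactly at $\lambda=3,5,7,\dots$

**Theorem 3.** *Let $k\ge1$ be an integer and let $2k-1\le\lambda<2k+1$. Then*
$$\frac{(2k+1-\lambda)^2}{98k^3}\,\big\lfloor m^{1/k}\big\rfloor\le\rho_m(\lambda)\le\big\lceil m^{1/k}\big\rceil.$$
*The lower bound holds already for a uniform binary source.*

*Proof.* **Achievability.** Let $L=\lceil m^{1/k}\rceil$ and $J=\{1,L,\dots,L^{k-1}\}\cap\{1,\dots,m\}$. Merging the two ends of every link outside $J$ gives a cascade with at most $k$ links. By Corollary 1 and (1), some $q\in N_{(2k-1)\Delta}$ has $I_i(q)\le r_i(\Delta)$ for all $i\in J$.

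Given $j$, let $i$ be the largest element of $J$ with $i\le j$. Since $L^k\ge m$, we have $j\le Li$. Thus,
$$I_j(q)\le I_i(q)\le r_i(\Delta)\le r_{\lceil j/L\rceil}(\Delta).$$
Summing over $j$ gives $F(\lambda\Delta)\le L\sum_jr_j(\Delta)$.

**Converse.** Let $L=\lfloor m^{1/k}\rfloor$, and let $X$ be uniform on $\{-1,1\}$. Every node $j$ outputs a sign $V_j$. Node $m$ also outputs a sign $W$ and an index $T\in\{0,\dots,k\}$. For any tuple of actions, define $V=V_{L^T}$ if $T<k$, and $V=1$ if $T=k$.

The pair $(T,V)$ has $2k+1$ possible values, which we call cells. Give them the probabilities
$$\pi(l,1)=\gamma L^l\quad(0\le l\le k),\qquad\pi(l,-1)=\gamma L^{l+1}\quad(0\le l<k),$$
where $\gamma$ is the normalizing constant. Note that $(2k+1)\gamma L^k\ge1$.

Put $\epsilon=\gamma/\lambda$ and $\Delta=\epsilon/2$. Define $p$ on each cell $(l,v)$ by
$$\Pr\{X=x,W=w,T=l,V=v\}=\tfrac14\big(\pi(l,v)+\epsilon xwv\big),\tag{14}$$
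with all unused signs $V_j$ equal to $1$. Deleting the term $\epsilon xwv$ from one cell gives a member of $\mathcal Q$ at distance $\Delta$ from $p$.

We first bound the cut-set rates. Let $l_j$ be the least $l<k$ with $j\le L^l$, and let $l_j=k$ if there is none. For link $j$, delete the term from the cell $(l_j,1)$. For $l<l_j$, the two cells with $T=l$ cannot be distinguished from $Y_{\ge j}$, and their terms cancel. Each remaining cell that keeps its term contributes $\epsilon^2/\pi(l,v)$ to the second moment of $\mathbb E[X|Y_{\ge j}]$. By Lemma 7,
$$r_j(\Delta)\le\frac{2\epsilon^2}{\gamma}\sum_{l=l_j}^{k-1}L^{-l-1}.$$
For each $l<k$, exactly $L^l$ links have $l_j\le l$. Hence,
$$\sum_jr_j(\Delta)\le\frac{2k\epsilon^2}{\gamma L}.\tag{15}$$

Next, take any $q\in N_{\lambda\Delta}$ and put $\Sigma=\sum_jI_j(q)$. By monotonicity, $jI_j(q)\le\Sigma$ for every $j$. Define
$$b_l=\mathbb E_q\big[XW\mathbf 1(T=l,V_{L^l}=1)\big]\quad(l<k),\qquad b_k=\mathbb E_q\big[XW\big(2\cdot\mathbf 1(T=k)-1\big)\big].$$
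Since $|XWV|=1$ and $\mathbb E_p[XWV]=(2k+1)\epsilon$,
$$2\sum_{l<k}b_l+b_k=\mathbb E_q[XWV]\ge(2k+1-\lambda)\epsilon.\tag{16}$$

For $l<k$, the event in the definition of $b_l$ has $q$-probability at most $\gamma L^l+\lambda\Delta\le2\gamma L^l$. Lemma 7 therefore gives
$$b_l^2\le4\gamma L^lI_{L^l}(q)\le4\gamma\Sigma.$$
The same lemma gives
$$b_k^2\le2I_m(q)\le2\Sigma/L^k\le(4k+2)\gamma\Sigma\le9k^2\gamma\Sigma.$$
The left side of (16) is thus at most $7k\sqrt{\gamma\Sigma}$, and so
$$F(\lambda\Delta)\ge\frac{(2k+1-\lambda)^2\epsilon^2}{49k^2\gamma}.$$
Comparing this with (15) proves the lower bound. ∎

## IV. Examples

In this section, we consider the two-link cascade, a long cascade, and a network with a branch.

For the two-link cascade of [4], Corollary 1 gives the optimal factors $3$ link by link and $2$ for the sum rate. More precisely, the rates $(r_1(\Delta_1),r_2(\Delta_2))$ suffice at tolerance $2\Delta_1+\Delta_2$. The coefficient $2$ is needed even when $\Delta_2=0$. In other words, a second link whose rate suffices for *perfect* coordination can nearly double the least tolerance, compared with an unlimited second link.

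**Lemma 1.** *Let $0<\alpha\le1/8$, and let $X$ and $Y_2$ be independent uniform signs. Let $Y_1\in\{0,1\}$ equal $1$ with probability $2\alpha$ when $X=Y_2$, and equal $0$ when $X\ne Y_2$. Then $r_1(\alpha/2)\le2\alpha^2$ and $r_2(0)=0$. However, $(2\alpha^2,0)\in\mathcal R(\Delta)$ only if $\Delta\ge\alpha(1-\sqrt{8\alpha})$.*

*Proof.* Independence gives $r_2(0)=0$. Replace $Y_2$ by a fresh uniform sign whenever $Y_1=1$. This changes the distribution by $\alpha/2$. Afterwards, $|\mathbb E[X|Y]|$ equals $0$ on $\{Y_1=1\}$ and $\alpha/(1-\alpha)$ on $\{Y_1=0\}$. Lemma 7 gives $r_1(\alpha/2)\le\alpha^2/(1-\alpha)\le2\alpha^2$.

For the last claim, we may assume that $\Delta\le\alpha$. Let $q\in N_\Delta$ have $I_2(q)=0$, so that $\mathbb E_q[XY_2]=0$. Then
$$2\mathbb E_q[XY_2Y_1]=\mathbb E_q[XY_2(2Y_1-1)]\ge2\alpha-2\Delta.$$
Also, $q(Y_1=1)\le2\alpha$. By Lemma 7, $I_1(q)\ge(\alpha-\Delta)^2/(4\alpha)$, and the claim follows. ∎

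In a long cascade, the cut-set bound can allow almost perfect coordination at a sum rate for which every code is at almost the largest possible distance.

**Lemma 2.** *Let $k,L\ge2$ be integers and let $m\ge L^{k-1}$. Then some source and desired distribution satisfy*
$$F(1-1/L)>\sum_jr_j(1/k).$$

*Proof.* Give one-letter alphabets to all actions except those of nodes $1,L,\dots,L^{k-1}$. The sum rate is then the cost of a $k$-link cascade with $C_l=L^{l-1}$. For $\Delta_l=1/k$,
$$\sum_l\frac{c_l}{C_l}\Delta_l=\frac{1+(k-1)(1-1/L)}k>1-\frac1L.$$
The converse part of Theorem 2 applies. ∎

Finally, an elementary common-message argument shows that no finite factor exists for the broadcast network, in which the source has a separate link to each of two nodes.

**Lemma 3.** *Let $A,B,W$ be independent uniform bits, and let $X=(A,B)$, $Y_1=(A,W)$, $Y_2=(A,W\oplus B)$. In the broadcast network, the rates $R_1=R_2=\log2$ satisfy all cut-set inequalities at tolerance $0$. Yet every code with these rates has expected distance greater than $0.06$.*

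*Proof.* We have $I(X;Y_1)=I(X;Y_2)=\log2$ and $I(X;Y_1,Y_2)=2\log2$, which gives the first claim.

Suppose that a code has expected distance $\Delta\le1/2$. Then each message determines $A^n$, and the two together determine $B^n$, with average bit error probability at most $\Delta$. By Fano's inequality, $I(A^n;M_j)\ge n(\log2-h(\Delta))$, so $H(M_j|A^n)\le nh(\Delta)$. Since $A^n$ and $B^n$ are independent,
$$n(\log2-h(\Delta))\le I(B^n;M_1,M_2)\le I(B^n;M_1,M_2|A^n)\le2nh(\Delta).$$
Thus, $h(\Delta)\ge(\log2)/3$, which implies $\Delta>0.06$. ∎

## V. Appendix

**Lemma 4.** *The region $\mathcal R(\Delta)$ is given by (1).*

*Proof.* We follow [1, Theorem 5] and [4, Theorem 1]. Fix $q\in N_\Delta$ and $\eta>0$. Generate a superposition codebook from $q$ in the order $Y_m,\dots,Y_1$, where layer $j$ has rate $I_q(X;Y_j|Y_{\ge j+1})+\eta$. By the covering lemma [14, Ch. 3], applied once per layer, the encoder finds codewords jointly typical with $X^n$ with probability tending to one.

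Link $j$ carries the indices of layers $j,\dots,m$, at rate at most $I_j(q)+m\eta$. For a small enough typicality parameter and all large $n$, the expected distance from $p$ is at most $\Delta+\eta$. Letting $\eta\to0$ proves one inclusion.

Conversely, let $\bar q\in\mathcal Q$ be the expected joint type of a code. Jensen's inequality gives $\bar q\in N_\Delta$. Since the source is i.i.d. and $I_j$ is convex,
$$nR_j\ge I(X^n;M_j)\ge\sum_{i=1}^nI(X_i;Y_{\ge j,i})\ge nI_j(\bar q).$$
The set of pairs $(R,\Delta)$ described by (1) is closed, because $\mathcal Q$ is compact. ∎

**Lemma 5.** *For every $q\in\mathcal Q$ and every function $\phi$,*
$$|\mathbb E_q\phi-\mathbb E_p\phi|\le\|q-p\|\operatorname{osc}\phi.$$
*If $\phi$ depends only on $(x,y_{\ge j})$ and $\sum_xp_0(x)e^{\phi(x,y)}\le Z$ for all $y$, then*
$$\mathbb E_q\phi\le I_j(q)+\log Z.$$

*Proof.* Since $p$ and $q$ have the same $X$-marginal, subtracting $\min_y\phi(x,y)$ from $\phi$ does not change the difference of expectations. The resulting function takes values in $[0,\operatorname{osc}\phi]$, which gives the first claim.

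The second claim is the Donsker–Varadhan inequality. By Jensen's inequality,
$$\mathbb E_q\phi-I_j(q)=\mathbb E_q\log\frac{p_0(X)e^{\phi}}{q(X|Y_{\ge j})}\le\log Z.\qquad∎$$

**Lemma 6.** *Let $p$ have full support, let $t>0$, and let $q^*$ attain $G(t)$. Then $q^*$ has full support and satisfies (4).*

*Proof.* If $G(t)=0$, then $q^*=p$ has full support. Suppose that $G(t)>0$ and that $q^*(y^\circ)=0$ for some action tuple $y^\circ$. For small $\eta>0$, put
$$q'(x,y)=(1-\eta)q^*(x,y)+\eta\,p_0(x)\mathbf 1(y=y^\circ).$$
By convexity, $f(q')\le(1-\eta)f(q^*)$. If $\eta p_0(x)\le p(x,y^\circ)$ for all $x$, then
$$\sum_{x,y}\min(q',p)\ge(1-\eta)\sum_{x,y}\min(q^*,p)+\eta,$$
that is, $\|q'-p\|\le(1-\eta)\|q^*-p\|$. The objective at $q'$ is then at most $(1-\eta)G(t)$, a contradiction. Hence, $q^*(y)>0$ for all $y$.

Now let $q_\eta=q^*+\eta(p-q^*)$, and suppose that $q^*(x,y)=0$ for some pair. At $\eta=0$, the entropy $H(X,Y)$ has right derivative $+\infty$, while $H(Y)$ has a finite derivative. Thus, $I_1(q_\eta)$ has right derivative $-\infty$. The other terms of the objective are finite and convex on $[0,1]$, so their right derivatives are bounded above. This contradicts optimality, and $q^*$ has full support.

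Consequently, $f$ is differentiable along $\mathcal Q$ at $q^*$, with gradient $S$. Moving a small mass $\eta$ from $(x,y)$ to $(x,y')$ increases the distance from $p$ by at most $\eta$. Optimality gives $S(x,y')-S(x,y)+t\ge0$, so $\operatorname{osc}S\le t$.

Finally, for small $\eta$ of either sign, $q_\eta\in\mathcal Q$ and $\|q_\eta-p\|=(1-\eta)\|q^*-p\|$. The derivative of the objective at $\eta=0$ must vanish, which gives
$$\mathbb E_pS-\mathbb E_{q^*}S=t\|q^*-p\|.$$
Since $\mathbb E_{q^*}S=f(q^*)$, we obtain $\mathbb E_pS=G(t)$. ∎

**Lemma 7.** *Let $X$ be uniform on $\{-1,1\}$ and let $\mu=\mathbb E[X|U]$. Then $I(X;U)\le\mathbb E\mu^2$, and every function $\phi$ satisfies*
$$\big(\mathbb E[X\phi(U)]\big)^2\le2I(X;U)\,\mathbb E[\phi(U)^2].$$

*Proof.* Given $U$, the relative entropy of the law of $X$ from the uniform law is at least $\mu^2/2$ by Pinsker's inequality. It is at most the $\chi^2$-divergence, which equals $\mu^2$. Take expectations, and apply the Cauchy–Schwarz inequality to $\mathbb E[X\phi(U)]=\mathbb E[\mu\phi(U)]$. ∎
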